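# Sharp Guarantees for Perturbation Type Categorization on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The PROTECTOR defense of Maini et al. [2022] predicts the type of an attack and passes the input to a model specialized for that type. Its theory covers two types and one Gaussian mean. We give sharp extensions of both of its theorems.

The first concerns optimal $\ell_p$ attacks on any linear model, for spherical Gaussian data with known class. Suppose that the attacks are at least $\Delta$ noise standard deviations apart. If they do equal damage to the model, we find the exact worst-case error of categorizing $k$ types, and it has a bound depending only on $\Delta$. For arbitrary radii and any number of types in dimension $d$, the worst-case error has a sharp threshold at $\Delta=2\sqrt{\ln\ln d}$.

The second concerns adaptive attacks. For a suitable Gaussian mean, a pipeline with $\ell_1$, $\ell_2$ and $\ell_\infty$ models withstands radii $(\frac12-o(1))(d/3)^{1/8}$ times those at which every linear classifier fails. For two balanced spherical Gaussian classes, this factor is asymptotically optimal over all means, classifiers and unions of $\ell_p$ balls.

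## 1 Introduction

A model trained against one perturbation type is often vulnerable to another. Maini et al. [2022] address this with a perturbation classifier $C_{adv}$ that selects a specialized model. They analyze Gaussian data with class means $\pm(\alpha,\alpha/\sqrt D,\dots,\alpha/\sqrt D)\in\mathbb R^{D+1}$ and noise level $\sigma$. Their Theorem 1 separates the optimal $\ell_1$ and $\ell_\infty$ attacks on the standard classifier, given the class. Their Theorem 2 gives the pipeline 99% accuracy against adaptive attacks of these two types, when $D\ge100$ and $\alpha\ge10\sigma$.

These results leave two questions.

**Does separability survive as types are added?** A union bound over $k$ types loses a factor $k-1$. For the same kind of attack on any linear model, we show that the loss is at most about 2 at large separation when the attacks do equal damage (Theorem 1). For arbitrary radii the loss is $O(\ln d)$, and we locate the threshold for reliable categorization (Theorem 2).

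**How much can categorization gain?** In the original example it is not needed. At the radii $\epsilon_1=\alpha+2\sigma$ and $\epsilon_\infty=\epsilon_1/\sqrt D$ used there, the undefended linear classifier keeps a margin of at least $(2\alpha-1.1\epsilon_1)/\sqrt2>4.8\sigma$. Its robust error is therefore below $10^{-6}$. With a different mean and a third type, we obtain a polynomial gain in radius over all linear classifiers. We also prove that this gain is the largest possible in the Gaussian model, including its leading constant (Theorem 3).

## 2 Related Work

**Identifying the attack.** The closest result to Theorems 1 and 2 is the two-type theorem of Maini et al. [2022]. Thaker et al. [2022] recover the attack type under a different assumption, namely block sparsity in given dictionaries.

**Robustness to several perturbation types.** For two balanced Gaussian classes and one symmetric convex perturbation set, a linear classifier is optimal [Bhagoji et al., 2019]. A linear classifier that resists a union also resists its convex hull [Tramèr and Boneh, 2019; Croce and Hein, 2020]. Tramèr and Boneh give a distribution with one discrete feature on which robustness to $\ell_1\cup\ell_\infty$ requires nonlinearity. Theorem 3 determines how large the advantage of nonlinearity can be on Gaussian data.

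**Tools.** We use several standard techniques:

- total positivity of exponential kernels [Karlin, 1968];
- Gaussian interpolation [Slepian, 1962; Kahane, 1986];
- Rademacher–Menshov chaining with superadditive variances [Móricz, 1976];
- ball growing [Awerbuch, 1985];
- approximation of convex functions by tangents [Rote, 1992].

The extremal case in Theorem 1 is the Gaussian change-point problem of Hinkley [1970].

## 3 Separability of Many Perturbation Types

### 3.1 Problem Setting

**Setup.** Let $y$ be uniform on $\{\pm1\}$ and let $x=y\mu+\sigma g$, where $g\sim\mathcal N(0,I_d)$ is independent of $y$. The mean $\mu$ is arbitrary. We write $\Phi$ for the standard normal distribution function.

**Optimal perturbations.** The attacked model is $\operatorname{sgn}\langle w,x\rangle$ for any unit vector $w$. For $s\ge0$, let $w^{[s]}$ have coordinates $\operatorname{sgn}(w_i)|w_i|^s$ on the support of $w$ and zero elsewhere. Put $u_s=w^{[s]}/\|w^{[s]}\|_2$ and $u_\infty=\lim_{s\to\infty}u_s$.

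By Hölder's inequality, an optimal $\ell_p$ attack of radius $\epsilon$ is $-y\epsilon u_s/\|u_s\|_p$, where $s=1/(p-1)$. We use this choice when the optimum is not unique.

**Perturbation classifier.** Fix $k\ge2$ distinct exponents in $[1,\infty]$, each with a positive radius, and index them in monotone order. Write the $j$th attack as $-y\sigma\nu_j$.

- The attacks are *$\Delta$-separated* if $\|\nu_i-\nu_j\|_2\ge\Delta>0$ for all $i\ne j$.
- They do *equal damage* if $\langle w,\nu_j\rangle$ is the same for all $j$.

As in Maini et al., $C_{adv}$ knows the parameters and the class. It sees only the perturbed input $x'$, and computes
$$(\mu-yx')/\sigma\sim\mathcal N(\nu_j,I_d).$$
It returns the index of the nearest $\nu_j$. This rule is Bayes optimal for a uniformly random type, and we denote its error by $P_e$.

### 3.2 Error Bounds

Let $S_n$ be a random walk with steps $\mathcal N(-\Delta^2/2,\Delta^2)$. Put $q_0=1$ and $q_n=\mathbb P(S_1<0,\dots,S_n<0)$.

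**Theorem 1 (Equal damage).** *Suppose that the attacks are $\Delta$-separated and do equal damage.*

*(a) We have*
$$P_e\le 1-\frac1k\sum_{j=1}^kq_{j-1}q_{k-j}\le1-\exp\Big(-2\sum_{n\ge1}\frac{\Phi(-\Delta\sqrt n/2)}{n}\Big).$$
*For every $d\ge k$, the middle expression is the supremum of $P_e$ over all such instances. The last expression is its limit as $k\to\infty$.*

*(b) Replace $g$ by any noise that, given $y$, has mean zero and covariance at most $I_d$. Then the same rule errs on each type with probability at most $192/\Delta^2$. The order $\Delta^{-2}$ is optimal.*

The last bound in (a) is $(2+o(1))\Phi(-\Delta/2)$ as $\Delta\to\infty$. Two types at distance $\Delta$ already have error $\Phi(-\Delta/2)$.

**Theorem 2 (Arbitrary radii).** *Let $d\ge3$, and allow any number of $\Delta$-separated types with any radii.*

*(a) $P_e\le C(\ln d)\,\Phi(-\Delta/2)$ for an absolute constant $C$.*

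*(b) Fix $\eta\in(0,2)$ and let $d\to\infty$. If $\Delta=(2+\eta)\sqrt{\ln\ln d}$, then $P_e\to0$ uniformly over all instances. If $\Delta=(2-\eta)\sqrt{\ln\ln d}$, there are instances with $P_e\to1$.*

**Note.** The two attacks in Theorem 1 of Maini et al. are at distance $\Delta=(\alpha/\sigma)\sqrt{2-2/\sqrt D+1/D}$. For $\alpha/\sigma$ just above 10, the error $\Phi(-\Delta/2)$ exceeds $10^{-13}$. Their figure $10^{-24}$ comes from using the clean mean in their Equation (21), and it requires a larger ratio.

## 4 The Gain of the Two-Stage Pipeline

Let $U=\bigcup_{p\in\mathcal P}\epsilon_pB_p$, where $\emptyset\neq\mathcal P\subseteq[1,\infty]$, the radii are positive, and $B_p$ is the unit $\ell_p$ ball. The robust error of a Borel classifier $f$ is
$$R(f;U)=\mathbb P\big(\exists\,\delta\in U:\ f(x+\delta)\ne y\big),$$
with outer probability where necessary. The adversary knows $f$, $x$ and $y$. No part of $f$ is given the label. Linear classifiers may have a bias and may be constant.

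**Theorem 3 (Optimal gain).**

*(a) Let $d\ge12$ and $\alpha>\kappa\sigma>0$. Put*
$$n=\lfloor\sqrt{d/3}\rfloor-1,\qquad \rho=(1-\kappa\sigma/\alpha)\sqrt n,\qquad G=\frac{\rho}{2+2\sqrt\rho}.$$
*There are a mean $\mu$, a union $U$ of an $\ell_1$, an $\ell_2$ and an $\ell_\infty$ ball, and a pipeline $f$ with three linear second-level models, such that $R(f;U)\le6\Phi(-\kappa)$. Every linear classifier has robust error at least $1/2$ against $U/G$.*

*(b) For $d\ge2$ there are numbers $G_d\le2d^{1/8}$, with*
$$G_d=\big(\tfrac12+o(1)\big)(d/3)^{1/8},$$
*such that the following holds. For every $\mu$, $\sigma$, $U$ and $f$, some linear classifier $f_{lin}$ satisfies $R(f_{lin};U/G_d)\le R(f;U)$.*

The two factors agree asymptotically when $\kappa\sigma/\alpha\to0$. Taking $\kappa=3$ and $\alpha=10\sigma$ already gives accuracy above 99% and, for large $d$, more than 83% of the optimal factor. With only two types, the factor is at most 2 (Appendix B.2).

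## 5 Conclusion

On Gaussian data, any number of well-separated optimal $\ell_p$ attacks can be categorized. The three standard norms already give the largest possible asymptotic gain over linear classifiers.

Theorems 1 and 2, like the result they extend, do not cover attacks aimed at $C_{adv}$. Theorem 3 does, but its gain is attained at a constructed mean and need not occur at a given one.

## A Separability of Perturbation Types (Theorems 1 and 2)

In Appendix A.1 we describe the curve traced by the optimal attacks. In Appendix A.2 we show that $P_e$ is monotone in the pairwise distances. We then treat equal damage in Appendix A.3 and arbitrary radii in Appendix A.4. All norms in this appendix are Euclidean.

### A.1 Geometry of the Optimal Perturbations

Let $Z(s)=\sum_{w_i\ne0}|w_i|^s$, which is log-convex. Put $v_s=w^{[s]}/Z(s+1)$ and $v_\infty=\lim_{s\to\infty}v_s$. Since $\langle w,v_s\rangle=1$, attacks of equal damage are a common multiple of the vectors $v_s$.

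**Lemma 1.** *For $0\le r<s<t\le\infty$,*
$$\langle u_r,u_t\rangle\le\langle u_r,u_s\rangle\langle u_s,u_t\rangle,\tag{1}$$
$$\|v_r-v_t\|^2\ge\|v_r-v_s\|^2+\|v_s-v_t\|^2.\tag{2}$$

*Proof.* By continuity, assume $t<\infty$. The numbers $r+t$ and $2s$ lie in $[r+s,s+t]$ and have the same sum as its endpoints. Log-convexity gives
$$Z(r+t)Z(2s)\le Z(r+s)Z(s+t),$$
which is (1).

Let $H(s,t)=\langle v_s,v_t\rangle=Z(s+t)/(Z(s+1)Z(t+1))$. The same inequality gives
$$H(r,t)H(s,s)\le H(r,s)H(s,t).$$
For fixed $s$, the ratio $Z(s+t)/Z(1+t)$ is monotone in $t$, again by log-convexity. Hence $H(s,s)$ lies between $H(r,s)$ and $H(s,t)$, so
$$H(r,s)H(s,t)\le H(s,s)\big(H(r,s)+H(s,t)-H(s,s)\big).$$
Together these give $H(r,t)+H(s,s)\le H(r,s)+H(s,t)$. This says $\langle v_t-v_s,v_s-v_r\rangle\ge0$, which is (2). ∎

**Staircase instances.** Fix $m\le d$. Let $\tilde w_1=1$, let $\tilde w_i=\exp(-T^{2i})$ for $2\le i\le m$, and set the other coordinates to zero. Take $w=\tilde w/\|\tilde w\|$ and $s_n=T^{-2n-1}$. Then $\tilde w_i^{s_n}=\exp(-T^{2(i-n)-1})$ for $2\le i\le m$. As $T\to\infty$,
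$$v_{s_n}\to e_1+\dots+e_n\qquad(1\le n\le m).\tag{3}$$

### A.2 Comparing Classification Errors

Write $P_e(\nu)$ for the Bayes error of an arbitrary list of means $\nu_1,\dots,\nu_k$ in standard Gaussian noise. Taking likelihood ratios against $\mathcal N(0,I)$ gives
$$1-P_e(\nu)=\frac1k\,\mathbb E\max_j\exp\big(\langle g,\nu_j\rangle-\|\nu_j\|^2/2\big).\tag{4}$$
In particular, $P_e$ is continuous in the means. The next lemma is a standard Gaussian comparison, proved here for completeness.

**Lemma 2.** *If $\|\nu_i-\nu_j\|\ge\|\nu_i'-\nu_j'\|$ for all $i,j$, then $P_e(\nu)\le P_e(\nu')$.*

*Proof.* Let $\Sigma(t)$ interpolate linearly from the Gram matrix of $\nu'$ to that of $\nu$. Let $X(t)$ be Gaussian with covariance $\Sigma(t)$ and coordinate means $-\Sigma_{jj}(t)/2$.

For $N>1$ put $F(z)=(\sum_je^{Nz_j})^{1/N}$. We have $\sum_j\partial_jF=F$, and hence $\sum_j\partial_{ij}F=\partial_iF$. Also $\partial_{ij}F\le0$ for $i\ne j$. Gaussian integration by parts yields
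$$\begin{aligned}\frac{d}{dt}\mathbb EF(X(t))&=\frac12\sum_{i,j}\dot\Sigma_{ij}\,\mathbb E\partial_{ij}F-\frac12\sum_i\dot\Sigma_{ii}\,\mathbb E\partial_iF\\&=-\frac14\sum_{i\ne j}(\dot\Sigma_{ii}+\dot\Sigma_{jj}-2\dot\Sigma_{ij})\,\mathbb E\partial_{ij}F\ \ge\ 0.\end{aligned}$$
Let $N\to\infty$ and apply (4). ∎

### A.3 Attacks of Equal Damage

**Gaussian noise.** Iterating (2) gives $\|\nu_i-\nu_j\|^2\ge|i-j|\Delta^2$. Equality holds for the staircase $\nu'_j=\Delta(e_1+\dots+e_j)$. Lemma 2 therefore gives $P_e(\nu)\le P_e(\nu')$.

For the staircase with true type $j$, the log-likelihood ratios to the left and right of $j$ are independent copies of the walk $S_n$. The rule succeeds with probability $q_{j-1}q_{k-j}$. This proves the first inequality of Theorem 1(a). It is sharp by (3), after rescaling to minimum distance $\Delta$.

The Sparre Andersen–Spitzer formula [Feller, 1971, XII.7] states that, for a walk with continuous steps, $q_n$ decreases to $\exp(-\sum_{n\ge1}\mathbb P(S_n>0)/n)$. Here $\mathbb P(S_n>0)=\Phi(-\Delta\sqrt n/2)$. The second inequality and the limit follow.

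**Noise of bounded covariance.** Fix the true type $j$ and write the observation as $\nu_j+g$. For $l>j$ put $r_l=\|\nu_l-\nu_j\|^2$. By (2), $r_l$ is increasing and $r_l\ge(l-j)\Delta^2$. An error in favor of $l$ requires $\langle g,\nu_l-\nu_j\rangle\ge r_l/2$.

Fix an integer $m\ge0$, and consider the indices $l$ with $r_l<2^{m+1}\Delta^2$. They satisfy $l-j<2^{m+1}$. So $[j,l]$ splits into dyadic intervals, at most one of each length $1,2,\dots,2^m$.

By (2), the increments of $\langle g,\nu_\cdot\rangle$ over the dyadic intervals of one length in this range have total variance at most $2^{m+1}\Delta^2$. Cauchy–Schwarz gives
$$\mathbb E\max_l\langle g,\nu_l-\nu_j\rangle^2\le(m+1)^22^{m+1}\Delta^2.$$
By Markov's inequality, the indices with $2^m\Delta^2\le r_l<2^{m+1}\Delta^2$ cause an error with probability at most $8(m+1)^22^{-m}/\Delta^2$. These bounds sum to $96/\Delta^2$. The same argument applies to $l<j$, for a total of $192/\Delta^2$.

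For optimality, take two types at distance $\Delta\ge2$. Let the noise equal $\pm(\nu_2-\nu_1)/2$ with probability $2/\Delta^2$ each, and zero otherwise. Both types produce the midpoint with probability $2/\Delta^2$, so every rule has average error at least $1/\Delta^2$. Theorem 1 follows. ∎

### A.4 Attacks with Arbitrary Radii

**Lemma 3.** *For $d\ge3$ and $R\ge\Delta$, a ball of radius $R$ contains at most $220(R/\Delta)^3\ln d$ of the $\nu_j$.*

*Proof.* By (1), any two directions have inner product at least $\langle u_0,u_\infty\rangle\ge d^{-1/2}$. For $s_1<\dots<s_m$, inequality (1) and $1-t\le-\ln t$ give
$$\sum_{i<m}\|u_{s_i}-u_{s_{i+1}}\|^2\le-2\ln\langle u_{s_1},u_{s_m}\rangle\le\ln d.\tag{5}$$

Split the means in the ball into at most $5R/\Delta$ groups, so that norms within a group differ by at most $\Delta/2$. Consider a group with $m$ members and largest norm $r_*$. For unit vectors $u,u'$,
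$$\|ru-r'u'\|^2=(r-r')^2+rr'\|u-u'\|^2.$$
So distinct directions in the group satisfy $\|u-u'\|^2\ge3\Delta^2/(4r_*^2)$.

- If $r_*\le4R$, then (5) gives $m\le1+22(R/\Delta)^2\ln d$.
- If $r_*>4R$, all norms in the group exceed $r_*/2$, so $\|u-u'\|^2\le16R^2/r_*^2\le1$. Since $-2\ln(1-t/2)\le2t$ on $[0,1]$, the middle term of (5) is at most $32R^2/r_*^2$. Hence $m\le1+43(R/\Delta)^2$.

In both cases $m\le44(R/\Delta)^2\ln d$. ∎

**The error bound.** Put $N=\ln d$. A mean at distance $r$ beats the true mean with probability $\Phi(-r/2)$. By Lemma 3, some mean at distance at least $n_0\Delta$ does so with probability at most
$$220N\sum_{n\ge n_0}(n+1)^3\Phi(-n\Delta/2).\tag{6}$$
Take $n_0=1$ and use $\Phi(-n\Delta/2)\le e^{-(n^2-1)\Delta^2/8}\Phi(-\Delta/2)$. This proves Theorem 2(a) for $\Delta\ge1$. For $\Delta<1$ it holds once $C\ge4$.

**Above the threshold.** Let $\Delta=(2+\eta)\sqrt{\ln N}$. For $n_0=3$, expression (6) tends to zero. It remains to control competitors within distance $3\Delta$.

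We partition the means into clusters. Pick a remaining mean, and let $V_i$ be the set of remaining means within $3i\Delta$ of it. Take the least $i\ge0$ with
$$|V_{i+2}|\le(1+1/\ln N)|V_i|.$$
Mark the means in $V_{i+2}\setminus V_i$, remove $V_{i+1}$ as a cluster, and repeat. This construction has three properties.

1. At most $k/\ln N$ means are marked, because the sets $V_i$ from different rounds are disjoint.
2. Each cluster has size $O(N\ln^6N)$. Indeed, $|V_i|\ge(1+1/\ln N)^{\lfloor i/2\rfloor}$, so Lemma 3 forces $i=O(\ln^2N)$.
3. Every mean within $3\Delta$ of an unmarked mean lies in the same cluster. The unmarked mean belongs to $V_i$ in its own round, and a neighbor in an earlier cluster would have caused it to be marked.

Compare a cluster of size $m$ with the simplex $(\Delta/\sqrt2)e_1,\dots,(\Delta/\sqrt2)e_m$. By Lemma 2, its average internal error is at most
$$\mathbb P\Big(\max_{2\le l\le m}g_l-g_1\ge\Delta/\sqrt2\Big).\tag{7}$$
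The maximum of $m$ standard normals is $(1+o(1))\sqrt{2\ln m}$ in probability. Since $m\le N^{1+o(1)}$ and $\Delta/\sqrt2=(1+\eta/2)\sqrt{2\ln N}$, expression (7) tends to zero uniformly. Adding the marked fraction and (6) gives $P_e\to0$.

**Below the threshold.** Fix an integer $b\ge2$ with $(2-\eta/2)\sqrt{1-b^{-1/2}}>2-\eta$. Put $k=\lfloor\log_bd\rfloor$ and $\Delta'=(2-\eta/2)\sqrt{\ln N}$. Consider the means
$$\frac{\Delta'}{\sqrt2}\,b^{-j/2}(e_1+\dots+e_{b^j}),\qquad1\le j\le k.$$
Their pairwise distances exceed $(2-\eta)\sqrt{\ln N}$ and are at most $\Delta'$.

By Lemma 2, their error is at least (7) with $m=k$ and $\Delta'$ in place of $\Delta$. This tends to 1. By (3), optimal attacks with suitable radii approximate these means arbitrarily well. Theorem 2 follows. ∎

## B Robustness of the Pipeline (Theorem 3)

In Appendix B.1 we construct the pipeline and analyze each adversary. In Appendix B.2 we reduce the upper bound to an inclusion between sets. In Appendix B.3 we prove this inclusion with factor $2d^{1/8}$, and in Appendix B.4 we obtain the sharp constant.

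### B.1 Decision Rule for $C_{adv}$

**Data and perturbation sizes.** Choose disjoint coordinate blocks of sizes $1$, $n$ and $3n^2$. They fit because $1+n+3n^2\le3(n+1)^2\le d$. Let $\xi_1,\xi_2,\xi_3$ be their indicator vectors, normalized to Euclidean length one. Put
$$\alpha_0=\alpha-\kappa\sigma,\qquad A=\alpha(1+\sqrt\rho/2),\qquad\mu=A\xi_1+\alpha\xi_2+\sqrt3A\xi_3,$$
$$\epsilon_1=\alpha_0\sqrt n,\qquad\epsilon_2=2(A-\alpha),\qquad\epsilon_\infty=\alpha_0/\sqrt n.$$

**The two stages.** For a received input $x'$, let $z_i=\langle\xi_i,x'\rangle$ and $\hat y=\operatorname{sgn}z_2$. The second-level models are
$$M_{\ell_\infty}=\operatorname{sgn}z_1,\qquad M_{\ell_1}=\operatorname{sgn}z_3,\qquad M_{\ell_2}=\operatorname{sgn}(z_1+\sqrt3z_3).$$
The perturbation classifier uses the first applicable case of
$$C_{adv}(x')=\begin{cases}\ell_\infty&\text{if }|z_1-\hat yA|<\alpha,\\ \ell_1&\text{if }|z_3-\hat y\sqrt3A|<\alpha,\\ \ell_2&\text{otherwise.}\end{cases}$$
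Since $A>\alpha$, the pipeline outputs $\hat y$ in the first two cases.

With probability at least $1-6\Phi(-\kappa)$, we have $|\langle\xi_i,g\rangle|<\kappa$ for all three $i$. We show that no attack succeeds on this event.

**$\ell_\infty$ adversary.** The attack moves each of $z_1,z_2$ by at most $\alpha_0$. Thus $\hat y=y$ and the first case applies.

**$\ell_1$ adversary.** The attack moves each of $z_2,z_3$ by at most $\alpha_0$. Thus $\hat y=y$ and one of the first two cases applies.

**$\ell_2$ adversary.** This attack may flip $\hat y$. However,
$$yz_1>A-\kappa\sigma-\epsilon_2>-A+\alpha,$$
and likewise $yz_3>-\sqrt3A+\alpha$. So the first two cases can occur only if $\hat y=y$. In the third case the prediction is also correct, because
$$y(z_1+\sqrt3z_3)/2>2A-2\kappa\sigma-\epsilon_2>0.$$

**Linear classifiers.** The vectors $\epsilon_1\xi_1$, $\epsilon_2\xi_2$ and $\sqrt3n\epsilon_\infty\xi_3$ lie in $U$. The mean $\mu$ is a positive combination of them, with coefficients summing to
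$$\frac{2A}{\alpha_0\sqrt n}+\frac\alpha{\epsilon_2}=\frac2\rho+\frac2{\sqrt\rho}=\frac1G.$$
Hence $\pm\mu\in\operatorname{conv}(U/G)$.

A linear classifier has convex decision regions. If it is correct on all of $x+U/G$, it therefore assigns the label $y$ to $x-y\mu=\sigma g$. This has probability $1/2$, which proves part (a). ∎

### B.2 Reduction to an Inclusion

We use the translation attack and the linear rule of Bhagoji et al. [2019]. For $\delta,\delta'\in U$, the adversary can move the class means to $\mu-\delta$ and $-\mu+\delta'$. The Bayes error of these two Gaussians gives
$$R(f;U)\ge\Phi\big(-\operatorname{dist}(\mu,\tfrac12(U+U))/\sigma\big).$$

Conversely, for any symmetric set $V$, some linear classifier has robust error at most $\Phi(-\operatorname{dist}(\mu,\operatorname{conv}V)/\sigma)$ against $V$. If the distance is zero, take a constant classifier. Otherwise take as weight vector $\mu$ minus its projection onto the closed convex hull of $V$.

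Part (b) thus holds with factor $G$ whenever
$$\operatorname{conv}U\subseteq\tfrac G2(U+U).\tag{8}$$
For two balls, (8) holds with $G=2$. In general, each point of $\operatorname{conv}U$ involves only finitely many balls, so we may assume that $\mathcal P$ is finite.

### B.3 Covering All Types by Two

Represent the ball $\epsilon B_p$ by the line
$$h(\tau)=\log_d\epsilon-\theta_h\tau,\qquad\theta_h=1/p,\qquad0\le\tau\le1.$$
Write $K_h$, $p_h$ and $\epsilon_h$ for its ball, exponent and radius.

**Lemma 4.**

*(i) If $\theta_h\ge\theta_c$, then $K_h\subseteq d^{h(0)-c(0)}K_c$. If $\theta_h\le\theta_c$, then $K_h\subseteq d^{h(1)-c(1)}K_c$.*

*(ii) If $h\le\max(a,b)+\gamma$ on $[0,1]$, then $K_h\subseteq d^\gamma(K_a+K_b)$.*

*(iii) If $a(\tau)=b(\tau)$ and $(\theta_a,\theta_h,\theta_b)\to(1,\frac12,0)$, then $K_h\subseteq(\frac12+o(1))\,d^{h(\tau)-a(\tau)}(K_a+K_b)$. The $o(1)$ depends only on the slopes.*

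*Proof.* Part (i) is the usual comparison of $\ell_p$ norms.

For (ii), assume $\gamma=0$ and $\theta_a\ge\theta_b$. If $h\le a$ throughout, or $h\le b$ throughout, use (i). Otherwise $a$ and $b$ cross at some $\tau\in(0,1)$, and $\theta_a>\theta_h>\theta_b$.

For $x\in K_h$, the vector $t=x/d^{h(\tau)}$ satisfies $\sum_i|t_i|^{p_h}\le d^\tau$. Its entries of magnitude above 1 have $\ell_{p_a}$ norm at most $d^{\tau\theta_a}$. Its other entries have $\ell_{p_b}$ norm at most $d^{\tau\theta_b}$. Since $h(\tau)\le a(\tau)=b(\tau)$, this splits $x$ between $K_a$ and $K_b$.

For (iii), clip the entries of $t$ to $[-\frac12,\frac12]$ instead. The clipped vector has $\ell_{p_b}$ norm at most $2^{p_h\theta_b-1}d^{\tau\theta_b}$. The remainder has $\ell_{p_a}$ norm at most $(Ld^\tau)^{\theta_a}$, where
$$L=\sup_{r>1/2}(r-\tfrac12)^{p_a}r^{-p_h}.$$
The supremum is attained at $r=p_h/(2(p_h-p_a))\to1$, so $L\to\frac12$. ∎

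Let $\varphi$ be the maximum of the lines in the family. It is convex and 1-Lipschitz. Call $\varphi(\tau)-h(\tau)$ the *gap* of $h$ at $\tau$.

Suppose that (8) fails for $G=2d^\gamma$, where $\gamma>0$. The sets $\{\varphi-h\le\gamma\}$ are closed intervals. No two of them cover $[0,1]$, by Lemma 4(ii) and the convexity of $K_a+K_b$. Choose a point $v$ outside both the longest such interval containing 0 and the longest containing 1. Then
$$\text{no line has gap at most }\gamma\text{ at two of the points }0,\ v,\ 1.\tag{9}$$

Let $a,c,b$ be lines attaining $\varphi$ at $0,v,1$ respectively. By (9), each of
$$a(0)-c(0),\qquad c(v)-a(v),\qquad c(v)-b(v),\qquad b(1)-c(1)\tag{10}$$
exceeds $\gamma$. The first two sum to $(\theta_a-\theta_c)v$, and the last two sum to $(\theta_c-\theta_b)(1-v)$. By Cauchy–Schwarz,
$$2\sqrt{2\gamma}<\sqrt{(\theta_a-\theta_c)v}+\sqrt{(\theta_c-\theta_b)(1-v)}\le\sqrt{\theta_a-\theta_b}\le1.\tag{11}$$
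Thus $\gamma<1/8$. So (8) always holds with $G=2d^{1/8}$.

### B.4 Calculating the Sharp Constant

Fix $\lambda>0$ and let $G=\lambda d^{1/8}$. Suppose that, along a sequence $d\to\infty$, there are unions $U$ and points
$$x\in\operatorname{conv}U\setminus\tfrac G2(U+U).$$
We show that $\lambda^8\le1/768$. This suffices, because $768=2^8\cdot3$.

**Limiting shape.** Write $G=2d^\gamma$, so that $\gamma\to1/8$. In (11), both products tend to $1/4$ and $\theta_a-\theta_b\to1$. Every limit point of $v$ therefore satisfies $\frac1{4v}+\frac1{4(1-v)}=1$. Hence $v\to\frac12$ and $(\theta_a,\theta_c,\theta_b)\to(1,\frac12,0)$. All four quantities in (10) tend to $1/8$.

Rescale $U$ and $x$ so that $a(0)=1/4$. Then, uniformly on $[0,1]$,
$$a\to\tfrac14-\tau,\qquad c\to\tfrac18-\tfrac\tau2,\qquad b\to-\tfrac14.\tag{12}$$
By (9), every line $h$ of the family satisfies
$$h(\tfrac v2)\le\tfrac12(\varphi(0)+\varphi(v)-\gamma)=o(1),$$
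$$h(\tfrac{1+v}2)\le\tfrac12(\varphi(v)+\varphi(1)-\gamma)=-\tfrac14+o(1).$$
By convexity, $\varphi$ converges uniformly to the maximum of the three limits in (12). Consequently, a line whose gap tends to zero at $0$, $\frac12$ or $1$ converges to the first, second or third of these limits, respectively.

Let $\tau_*\to\frac12$ be the crossing point of $a$ and $b$. Replace $c$ by a line attaining $\varphi$ at $\tau_*$. This preserves (12).

**Three groups of types.** Let $\omega\to0$ bound the uniform distances of $a,b,c,\varphi$ from their limits. Choose $\zeta\to0$ with $\zeta\ge8\omega$ and $d^\zeta\to\infty$. Put $\gamma'=\frac18-\frac\zeta2$, so that $d^{\gamma'}=o(G)$.

Let $J_1,J_2,J_3$ consist of the lines with gap at most $\zeta$ at $0,\tau_*,1$ respectively. In these groups $\theta_h$ tends uniformly to $1,\frac12,0$. The groups are therefore disjoint for large $d$. We have
$$\begin{aligned}h\notin J_1&\ \Longrightarrow\ h\le\max(c,b)+\gamma',\\ h\notin J_3&\ \Longrightarrow\ h\le\max(a,c)+\gamma',\\ h\notin J_2&\ \Longrightarrow\ h\le\max(a,b)+\gamma',\\ h\notin J_1\cup J_3&\ \Longrightarrow\ h\le c+\gamma'.\end{aligned}\tag{13}$$

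For the first implication, $h-c$ is at most $\frac18+2\omega-\zeta\le\gamma'$ at 0 and at most $2\omega$ at $\frac14$. On $[\frac14,1]$ we have $h\le\max(c,b)+2\omega$. The second implication is symmetric, and the fourth follows from the two endpoint bounds. For the third, $h-\max(a,b)$ is nonpositive at 0 and 1, and is at most $\gamma'$ at its only breakpoint $\tau_*$.

Write $x$ as a convex combination of points of the balls. Let $x_i$ be the contribution of $J_i$, and let $\Lambda_i$ be its total weight. Thus $\Lambda_1+\Lambda_2+\Lambda_3\le1$. Define
$$Q_1=d^{a(0)-c(0)},\quad Q_2=d^{c(\tau_*)-a(\tau_*)},\quad Q_3=d^{b(1)-c(1)},\quad t_i=\Lambda_iQ_i/G.$$
Parts (i) and (iii) of Lemma 4 give
$$x_1\in t_1GK_c,\qquad x_3\in t_3GK_c,\qquad x_2\in(\tfrac12+o(1))\,t_2G(K_a+K_b).$$

**Pairs of distinct types.** By (13) and Lemma 4(ii), the remainder $x-x_1$ lies in $o(G)(K_c+K_b)$. Since $x\notin\frac G2(K_c+K_b)$, we get $t_1\ge\frac12-o(1)$. Applying the same argument to the pairs $(a,c)$ and $(a,b)$, we obtain
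$$t_1,t_3\ge\tfrac12-o(1),\qquad t_2\ge1-o(1).\tag{14}$$

**The pair $(c,c)$.** The limits of the lines in $J_1$ and $J_3$ give
$$\|x_1\|_1\le d^{1/4+o(1)},\qquad\|x_3\|_\infty\le d^{-1/4+o(1)}.$$
Let $S$ be the set of coordinates where $x_1$ has magnitude above $d^{-1/4}$. Then $|S|\le d^{1/2+o(1)}$. Both $x_1\mathbf 1_{S^c}$ and $x_3\mathbf 1_S$ have Euclidean norm at most $d^{o(1)}$.

Since $p_c\to2$ and $\epsilon_c=d^{1/8+o(1)}$, these two vectors lie in $o(G)K_c$. So does $x-x_1-x_3$, by (13) and Lemma 4(i). The two remaining pieces, $x_1\mathbf 1_S$ and $x_3\mathbf 1_{S^c}$, have disjoint supports. Therefore
$$\|x\|_{p_c}\le G\epsilon_c\big((t_1^{p_c}+t_3^{p_c})^{1/p_c}+o(1)\big).$$
Since $x\notin GK_c$, it follows that $t_1^2+t_3^2\ge1-o(1)$.

If $s,t\ge\frac12$ and $s^2+t^2\ge1$, then expanding $(s^2-\frac14)(t^2-\frac14)\ge0$ gives $st\ge\sqrt3/4$. Together with (14), this yields
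$$t_1t_2^2t_3\ge\sqrt3/4-o(1).\tag{15}$$

**Combining the constraints.** Put
$$B=2\ln G,\qquad X=\ln\frac{t_1t_2}{\Lambda_1\Lambda_2},\qquad Y=\ln\frac{t_2t_3}{\Lambda_2\Lambda_3}.$$
The AM–GM inequality gives $\Lambda_1\Lambda_2\le\frac14$, $\Lambda_2\Lambda_3\le\frac14$ and $\Lambda_1\Lambda_2^2\Lambda_3\le\frac1{64}$. By (14) and (15), for large $d$,
$$X,Y\ge0,\qquad X+Y\ge\ln(16\sqrt3)-o(1).$$
From the definitions,
$$B+X=\ln(Q_1Q_2)=(\theta_a-\theta_c)\tau_*\ln d,$$
$$B+Y=\ln(Q_2Q_3)=(\theta_c-\theta_b)(1-\tau_*)\ln d.$$
Cauchy–Schwarz and the concavity of the square root now give
$$\sqrt{\ln d}\ \ge\ \sqrt{B+X}+\sqrt{B+Y}\ \ge\ \sqrt B+\sqrt{B+\ln(16\sqrt3)-o(1)}.$$
Squaring, and using $B\to\infty$, we obtain
$$\ln d\ge8\ln G+\ln768-o(1).$$
Hence $\lambda^8\le1/768$, and Theorem 3 follows. ∎
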